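# How Lazy Can Zeroth-Order Subspace Methods Be? Refresh Bounds for Losses with Everywhere Low-Rank Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order method P-GAP (Mi et al., 2025) estimates singular frames of the gradient and reuses them for many steps. We study how many such *refreshes* are needed for an $L$-smooth loss with initial gap $\Delta$ whose gradient has rank at most $r$ at every point. Function values are exact and free, iterates are bounded, and the dimension is large. Put $A=L\Delta/\epsilon^2$.

With P-GAP's perturbations $UZV^\top$, reaching an $\epsilon$-stationary point takes $\Theta(A)$ refreshes in the worst case, even for $r=1$. We then allow the larger family $UX+YV^\top$ and ask for an $\epsilon$-local minimizer, a point that no short probe improves appreciably. Here $2^{O(r)}A^{1-16^{-r}}$ refreshes suffice, using exact minimization between refreshes. For $r\ge6$, every randomized method needs $\Omega(A^{1-2^{-\lfloor (r-2)/4\rfloor}})$.

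In this model, every fixed rank therefore permits a polynomial saving, and the saving disappears at rank $\Theta(\log\log A)$.

## 1 Introduction

Zeroth-order fine-tuning saves memory by using only forward passes (Malladi et al., 2023), but its variance grows with the number of perturbed parameters. P-GAP probes the full space once every $k$ steps and extracts rank-$r$ frames. Until the next refresh it perturbs only inside those frames.

The convergence theorem of Mi et al. (2025, Theorem 1) states a rate that does not depend on $k$. Its proof uses a subspace estimate, obtained at the refresh point, throughout the window. Low rank alone does not justify this step. For example,

$$f(W)=\tfrac12(W_{11}-1)^2+\tfrac12(W_{21}-W_{11})^2$$

has gradients of rank at most one. Its exact frames at $W=0$ allow only $W_{11}$ to move, and on that line $\|\nabla f\|^2\ge1/5$.

Refreshing after every gradient step uses $O(A)$ refreshes. This leaves two questions.

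**Q1: *If every gradient has low rank, can some method refresh asymptotically less often?***

**Q2: *How does the best possible saving depend on the rank?***

Our contributions, all in the model of Section 2, are as follows.

- We show that P-GAP's perturbation space permits no worst-case saving, even at rank one.
- We give a method on a larger perturbation space that saves a power of $A$ at every fixed rank. It needs no convexity or spectral gap, but it minimizes exactly within each window.
- We prove that, for finding approximate local minimizers, this power must shrink exponentially with the rank. The optimal exponent of $A$ is $1-2^{-\Theta(r)}$.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $t_+=\max(t,0)$. The orthogonal projector onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. *Frames* are subspaces $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$. They define

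$$\operatorname{core}(U,V)=\{M:M=P_UMP_V\},\qquad \operatorname{cross}(U,V)=\{M:P_U^\perp MP_V^\perp=0\}.$$

**Losses and goals.** The class $\mathcal F_r$ consists of functions $f:\mathbb R^{m\times n}\to\mathbb R$ with $L$-Lipschitz gradient, $f(0)-\inf f\le\Delta$, and $\operatorname{rank}\nabla f(W)\le r$ for all $W$.

A point $W$ is *$\epsilon$-stationary* if $\|\nabla f(W)\|\le\epsilon$. It is an *$\epsilon$-local minimizer* if

$$f(W')\ge f(W)-\frac{\epsilon^2}{2L}\qquad\text{whenever }\|W'-W\|\le\frac{5\epsilon}{L}.$$

A gradient step of length $\epsilon/L$ shows that such a point is $\epsilon$-stationary. The definition also excludes sharply curved saddles.

**Lazy methods.** Fix a frame dimension $R$ and a radius $B$. A *cross method* starts at $W_0=0$ and may be randomized. Round $j$ has three parts.

1. *Refresh.* It sees $f$ on the ball of radius $5\epsilon/L$ around $W_{j-1}$.
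2. *Frames.* It chooses $U_j,V_j$ of dimension at most $R$ by any rule.
3. *Window.* It sees $f$ on $\{W\in W_{j-1}+\operatorname{cross}(U_j,V_j):\|W\|\le B\}$ and moves to any point $W_j$ of this set.

A *core method* uses the core in place of the cross. We count only rounds.

Noiseless P-GAP is a core method as long as its evaluations respect these radii. Its alignment step changes only the distribution of perturbations inside the core. Cross methods also include methods that project on one side.

## 3 Methodology

This section describes the algorithm and the hard loss. Section 4 states the results, and the Appendix proves them.

### 3.1 Descent with a Stack of Anchors

Rescale so that $L=\epsilon=1$ and $\Delta=A$. Set

$$\lambda=\frac1{60\sqrt r},\qquad \mu=\frac{\lambda}{4r+2},\qquad \kappa=\frac{\mu}{4r}.$$

The algorithm keeps a stack, whose current depth is denoted by $\ell$. Record $i$ holds an anchor $X_i$, a step $Z_i$, a target $\tau_i$ and a value $\phi_i$. Define

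$$\Phi_i(W)=f(W)+\lambda\|W\|_*+\mu\sum_{j=1}^{i}\|W-X_j\|,$$

$$d_i(W)=\phi_i-\Phi_i(W),\qquad e_i(W)=\Phi_{i-1}(X_i)-\Phi_{i-1}(W).$$

We call $d_i$ the *gain* of record $i$.

**Algorithm 1.** Start with $W=0$ and an empty stack. Repeat:

1. Refresh at $W$. Stop if $W$ is a $1$-local minimizer. Otherwise find $Z$ with $\operatorname{rank}Z\le r$, $\|Z\|\le5$ and $f(W+Z)\le f(W)-1/4$ (Lemma 5).
2. If the stack is empty, push $(W,Z)$ with target $\infty$. Otherwise, if $d_\ell(W)>0$, push $(W,Z)$ with target $\kappa\,d_\ell(W)^{1/4}$.
3. Let $U$ and $V$ be spanned by the columns and rows, respectively, of $W$, $Z$ and all $X_i,Z_i$ on the stack.
4. Replace $W$ by a minimizer of $\Phi_\ell$ over $\operatorname{cross}(U,V)$. If a record was just pushed, set $\phi_\ell=\Phi_\ell(W)$.
5. If $e_i(W)\ge\tau_i$ for some $i$, take the smallest such $i$ and remove records $i,\dots,\ell$.

The nuclear norm keeps $\operatorname{rank}W\le2r$. Each record that has a positive gain but has not met its target forces a singular value of $W$ at its own scale. A record at depth $2r+1$ therefore cannot survive two rounds. This is the source of the saving.

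### 3.2 A Tree of Gates

The hard loss has coordinates called *gates*, which are discovered one at a time. Opening a gate of width $a$ uses about $a$ units of the initial gap, while leaving it closed can incur a penalty of $a^2$. One gate can thus guard much more progress than it costs. We nest this effect $K$ times.

**The tree.** Fix an integer $K\ge1$ and a real $b\ge2$. For $0\le h\le K$, put

$$w_h=100\cdot4^h\,b^{2^h},\qquad a_h=2^{-h}w_h .$$

The $a_h$ increase from $a_0\ge200$, and $a_h^2=25w_{h+1}$ for $h<K$.

A node of height $h$ is an interval of length $w_h$. The root is $[0,w_K]$. To *expand* a node of height $h\ge1$, pack $\lfloor(w_h-a_h)/w_{h-1}\rfloor\ge4$ consecutive children of height $h-1$ against its right end. Expand the root, and recursively expand every child of positive height that is not a rightmost child.

The *head* of a node is the part not covered by its children. The heads tile the root interval. Number the nodes $t=0,\dots,N$ by their heads, from left to right.

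Node $t$ has interval $I_t$, height $h(t)$ and width $\alpha_t=a_{h(t)}$. Let $\beta_t$ be the right end of its head. Let $\Pi(t)$ consist of $t$ and its ancestors, with the root omitted.

**The loss.** The variables are an address $y$ and gates $x_1,\dots,x_N$. Let $\psi(s)=s^2/2$ for $|s|\le1$ and $\psi(s)=|s|-1/2$ otherwise. Put

$$\delta_t=(\alpha_t-|x_t|)_+,\qquad q_t=\delta_t^2+4^{-h(t)}\operatorname{dist}(y,I_t)^2,$$

with $\alpha_{N+1}=\delta_{N+1}=0$. Define

$$F_t=-3\beta_t+\psi(y-\beta_t)+\big[\psi(\delta_{t+1})-\alpha_{t+1}\big]+\sum_{s\in\Pi(t)}q_s, \tag{1}$$

$$F=\min_{0\le t\le N}F_t,\qquad H(p)=\max_{z}\big\{F(z)-4\|z-p\|^2\big\}. \tag{2}$$

The bracket in (1) rewards opening the next gate. The address limits the number of gates that matter at any point to $O(K)$. The maximum in (2) makes the function smooth.

## 4 Results

Below, $c,C,A_0>0$ are absolute constants and $A\ge A_0$. *In high dimension* means that $\min(m,n)$ exceeds a fixed polynomial in $A$, $R$ and $BL/\epsilon$.

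**Theorem 1 (Core methods).** In high dimension, for every core method there is $f\in\mathcal F_1$ such that, with probability at least $0.9$, no $W_j$ with $j<cA$ is $\epsilon$-stationary.

**Theorem 2 (Lower bound for cross methods).** Let $r\ge6$. In high dimension, for every cross method there is $f\in\mathcal F_r$ such that, with probability at least $0.9$, no $W_j$ with

$$j<c\,A^{1-2^{-\lfloor(r-2)/4\rfloor}}$$

is an $\epsilon$-local minimizer.

**Theorem 3 (Upper bounds).** Let $r\ge1$, $f\in\mathcal F_r$ and $B\ge60\sqrt r\,\Delta/\epsilon$. In every dimension, Algorithm 1 is a cross method with $R=6r(r+1)$ and reaches an $\epsilon$-local minimizer within

$$C^rA^{1-16^{-r}}$$

rounds. There is also a core method with $R=r$ that reaches one within $4A$ rounds.

**Consequence for P-GAP.** A run of $T$ steps with window $k\le T$ has $\lceil T/k\rceil$ rounds. By Theorem 1, its worst-case squared gradient norm in this model is $\Omega(kL\Delta/T)$. More probes, better alignment and better solvers inside the window cannot remove the factor $k$.

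**The critical rank.** For $r\le\frac18\log_2\log_2A$, Theorem 3 gives $A\cdot2^{-\Omega(\sqrt{\log A})}$ rounds as $A\to\infty$. For $r\ge4\log_2\log_2A+6$, Theorem 2 gives $\Omega(A)$ rounds, so refreshing after every step is optimal up to a constant.

## 5 Related Work

**Lazy Subspace Methods.** GaLore (Zhao et al., 2024), SubZero (Yu et al., 2024), LOZO (Chen et al., 2024) and P-GAP all reuse low-rank frames. Lotus (Miao et al., 2026) chooses refresh times adaptively. He et al. (2025) prove an $O(1/T)$ rate for GaLore with exact gradients and periodic refreshes, and show that noise can prevent convergence.

The closest setting to ours is that of Allen et al. (2026), who assume approximately low-rank gradients at every point. They recover a new gradient at each of $O(A)$ steps. We know of no earlier dimension-free $o(A)$ refresh bound for this nonconvex class, and no earlier lower bound that depends on the gradient rank.

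**Techniques.** Theorem 1 adapts the chain of Carmon et al. (2020). Lemma 4 uses the standard random-rotation argument, as in that paper and in Woodworth and Srebro (2016). Their chains can have dense gradients, which is why Theorem 2 needs a different construction. The smoothing in (2) is due to Lasry and Lions (1986).

The upper bound uses nuclear-norm regularization (Recht et al., 2010), distance penalties (Ekeland, 1974), and the curvature of fixed-rank manifolds (Koch and Lubich, 2007). Its accumulated anchors resemble the recursive regularization of Allen-Zhu (2018). The new ingredients are the tree of gates and the argument that charges each stack record to a singular value.

## 6 Conclusion

For approximate local minimization with everywhere rank-$r$ gradients, the refresh exponent of cross methods in high dimension is $1-2^{-\Theta(r)}$. For core methods it is $1$.

Three limitations remain. The constants in $\Theta(r)$ do not match. Theorem 2 concerns local minimizers, and we do not know whether it holds when saddles are accepted as output. Theorem 3 bounds refreshes only, and the minimization inside a window may be expensive.

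## A Appendix

### A.1 Lower Bounds

Let $\Omega_j=\{(y,x):|x_i|\le1/2\text{ for all }i>j\}$. Call a $C^1$ function a *chain* if, for every $j\ge0$, its partial derivatives in $x_i$ with $i\ge j+2$ vanish on $\Omega_j$.

#### A.1.1 The tree

**Lemma 1.** For $t<N$:

1. $\beta_t$ is the left end of $I_{t+1}$, and $\beta_{t+1}-\beta_t\ge\alpha_{t+1}$.
2. $\Pi(t+1)\subseteq\Pi(t)\cup\{t+1\}$, and $h(t+1)\le h(t)+1$.

Moreover, $N\ge w_K/(1100b)$.

*Proof.* Each head starts at the left end of its node and has length at least the node's width. This gives the first claim.

Node $t+1$ is the first child of $t$, the next sibling of $t$, or the next sibling of its parent. No other case occurs, because rightmost children are never expanded. This gives the second claim.

In an expanded node of height $h$, the children other than the rightmost cover a fraction at least

$$1-2^{-h}-2w_{h-1}/w_h\ge1-\tfrac32\,2^{-h}.$$

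The product over $h\ge1$ is at least $\frac14\cdot\frac58\cdot(1-\frac38)>\frac1{11}$. Hence there are at least $w_K/(11w_0)$ nodes of height zero. ∎

#### A.1.2 Active pieces

For $\sigma\in\{\pm1\}^N$, let $F_{t,\sigma}$ be $F_t$ with each $|x_i|$ replaced by $\sigma_ix_i$. Since $F_t$ is nondecreasing in every $\delta_i$, we have $F_t=\min_\sigma F_{t,\sigma}$.

Each $F_{t,\sigma}$ is a sum of univariate $C^1$ functions. Its curvature lies in $[0,1+8/3]$ in $y$ and in $[0,2]$ in each gate. Thus it is $4$-smooth.

Call a piece *active* at $z$ if its value there equals $F(z)$. Let $\partial F(z)$ be the convex hull of the gradients of the active $F_{t,\sigma}$.

**Lemma 2.** At every $z=(y,x)$:

1. All vectors in $\partial F(z)$ are supported on one set of at most $4K+2$ coordinates.
2. If $z\in\Omega_j$, their $x_i$-components vanish for $i\ge j+2$.
3. If $|x_N|\le1/2$, one of them has norm at least $1$.

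*Proof.* If $F_{t,\sigma}$ is active, so is $F_t$. The bracket in (1) lies in $[-\alpha_{t+1},0]$, and $\psi$ is $1$-Lipschitz.

**Step 1 (Comparison with the parent).** Suppose $F_t$ is active, where $t\ne0$ has height $h$ and parent $s$. By Lemma 1, $\alpha_{t+1}\le w_{h+1}$. Therefore

$$0\ge F_t-F_s\ge q_t-4(\beta_t-\beta_s)-\alpha_{t+1}\ge q_t-5w_{h+1}=q_t-a_h^2/5 .$$

It follows that

$$|x_t|>a_h/2\ge100,\qquad \operatorname{dist}(y,I_t)<w_h/2. \tag{3}$$

On $\Omega_j$, every active $F_t$ thus has $t\le j$. Since $F_t$ involves no gate beyond $t+1$, claim 2 follows.

**Step 2 (Sparsity).** Call a non-root node $t$ *near* if $\operatorname{dist}(y,I_t)<w_{h(t)}/2$. Intervals of equal height have disjoint interiors, so at most two per height are near. This gives at most $2K$ near nodes. Every non-root ancestor of a near node is also near.

By (3), active pieces involve only $y$, the gates of near nodes, the gates immediately following those, and $x_1$. This proves claim 1.

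**Step 3 (Comparison with the successor).** Let $|x_N|\le1/2$ and let $F_t$ be active. Then $t<N$ by (3). Put $\gamma=\beta_{t+1}-\beta_t\ge\alpha_{t+1}\ge200$.

Suppose both $|y-\beta_t|\le1$ and $\delta_{t+1}\le1$. Then $q_{t+1}\le2$, and Lemma 1 gives

$$F_{t+1}-F_t\le-3\gamma+\gamma+\alpha_{t+1}+2<0,$$

a contradiction. So one of the two inequalities fails.

Choose $\sigma$ with $\sigma_ix_i=|x_i|$, so that $F_{t,\sigma}$ is active. If $\delta_{t+1}>1$, its derivative in $x_{t+1}$ has modulus $1$. If $|y-\beta_t|>1$, its derivative in $y$ has modulus at least $1$, since every term involving $y$ is convex and minimized at $\beta_t$. ∎

#### A.1.3 Smoothing

**Lemma 3.** The function $H$ in (2) is an $8$-smooth chain with $H(0)-\inf H\le5w_K$. Its gradient has at most $4K+2$ nonzero entries at every point. From every point with $|x_N|\le1/2$, some move of length at most $1/4$ lowers $H$ by at least $1/64$.

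*Proof.* We use two standard facts (Hiriart-Urruty and Lemaréchal, 2001). The conjugate of a $\nu$-strongly convex function is convex and $1/\nu$-smooth. The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients.

**Step 1 (Gradient formula).** The function $\Gamma(z)=4\|z\|^2-F(z)$ is a finite maximum of $4$-strongly convex functions, and

$$H(p)=\Gamma^*(8p)-4\|p\|^2 .$$

The first term is convex and $16$-smooth, so $H$ is $8$-smooth. The unique maximizer $z$ in (2) is characterized by $g:=8(z-p)\in\partial F(z)$. At this maximizer,

$$\nabla H(p)=g,\qquad H(p)=F(z)-\|g\|^2/16. \tag{4}$$

Sparsity now follows from Lemma 2.

**Step 2 (Chain property).** The function $F$ is nonincreasing in each $|x_i|$. Hence $|z_i|\le|p_i|$ for every gate coordinate, since otherwise clipping $z_i$ to $[-|p_i|,|p_i|]$ would improve (2). So $p\in\Omega_j$ implies $z\in\Omega_j$, and Lemma 2 shows that $H$ is a chain.

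**Step 3 (Improving move).** Let the last gate of $p$ have modulus at most $1/2$. If $\|g\|\ge1/2$, a gradient step of length $1/16$ gains at least $1/32-1/64=1/64$.

Otherwise, Lemma 2 and convexity give $g'\in\partial F(z)$ with $\|g'\|=1$. The point $p'=z-g'/8$ has the same maximizer $z$, and $\|p'-p\|\le3/16$. By (4), $H(p)-H(p')\ge3/64$.

**Step 4 (Range).** We have $H\ge F\ge-4w_K$. Also $F\le F_0\le|y|$, so $H(0)\le1/16$. ∎

#### A.1.4 Hiding the gates

Draw independent, uniformly random orthonormal systems $u_0,\dots,u_N\in\mathbb R^m$ and $v_0,\dots,v_N\in\mathbb R^n$. For any chain $H$, set

$$f(W)=H(u_0^\top Wv_0,\dots,u_N^\top Wv_N). \tag{5}$$

The matrices $u_iv_i^\top$ are orthonormal. Hence $f$ inherits the smoothness, initial gap, gradient norms and improving moves of $H$. The rank of $\nabla f$ is at most the number of nonzero entries of $\nabla H$.

**Lemma 4.** Suppose the refresh radius is at most $1/4$ and $\min(m,n)\ge N+2560RB^2N^4$. For every cross method, with probability at least $0.9$,

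$$|u_N^\top W_jv_N|\le1/4\qquad\text{for all }j<N.$$

For core methods, the same holds if all $v_i$ are replaced by one fixed unit vector.

*Proof.* Let $f^{[j]}$ be (5) with the gates beyond $j$ set to zero. By the chain property, $f=f^{[j+1]}$ at every matrix whose coordinates lie in $\Omega_j$.

**Step 1 (An auxiliary run).** Answer refresh $j$ using $f^{[j]}$ and window $j$ using $f^{[j+1]}$. The frames $U_j,V_j$ then depend only on the method's random seed and the pairs $(u_i,v_i)$ with $i\le j$.

Given these, each $u_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. Thus $\mathbb E\|P_{U_j}u_i\|^2\le R/(m-N)$, and likewise for $v_i$. Markov's inequality and a union bound over at most $N^2$ events give, with probability at least $0.9$,

$$\|P_{U_j}u_i\|,\ \|P_{V_j}v_i\|\le\frac1{16BN}\qquad(1\le j<i\le N). \tag{6}$$

**Step 2 (The runs agree).** Every point of window $j<N$ is a sum of increments $D_l\in\operatorname{cross}(U_l,V_l)$, $l\le j$, each of norm at most $2B$. Write

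$$D_l=P_{U_l}D_l+P_{U_l}^\perp D_lP_{V_l}.$$

Under (6), $|u_i^\top D_lv_i|\le1/(4N)$ for $i>j$. The gates beyond $j$ therefore have modulus at most $1/4$ throughout window $j$, and at most $1/2$ throughout refresh $j+1$. The first refresh lies in $\Omega_0$. So all auxiliary answers agree with $f$, and the two runs coincide.

For core methods, $D_l=P_{U_l}D_l$, so only the bound on $u_i$ is needed. ∎

#### A.1.5 Proofs of Theorems 1 and 2

Rescaling the argument and the values of $f$ sets $L$ and $\epsilon$ to any chosen positive values and preserves $A$. By averaging, a failure probability for the random loss (5) also holds for some fixed loss.

*Proof of Theorem 2.* Take $L=8$ and $\epsilon=2/5$. The refresh radius is $1/4$, the permitted improvement is $1/100<1/64$, and $\Delta=A/50$.

Put $w=A/250$ and $K_0=\lfloor(r-2)/4\rfloor$. We may assume $w\ge1600$. Let

$$b_K=\big(w/(100\cdot4^K)\big)^{2^{-K}},$$

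so that $b_1\ge2$. Build the tree with the largest $K\le K_0$ such that $b=b_K\ge2$. Then $w_K=w$.

If $K=K_0$, then $b\le w^{2^{-K_0}}$. Otherwise $b=4^{2^{-K}}b_{K+1}^2<8$. In both cases Lemma 1 gives

$$N\ge w^{1-2^{-K_0}}/8800.$$

By Lemma 3, the loss (5) lies in $\mathcal F_r$. By Lemmas 3 and 4, with probability at least $0.9$ no $W_j$ with $j<N$ is an $\epsilon$-local minimizer. Since $N\le w$, the required dimension is polynomial. ∎

*Proof of Theorem 1.* Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. With the convention $x_0=1$, define

$$H(y,x)=\sum_{i=1}^N\Big[-\chi(x_{i-1})(2+\arctan x_i)+(-1-x_i)_+^2\Big].$$

This is a chain with initial gap at most $4N$. Each coordinate occurs in at most two summands, so $H$ is $L_0$-smooth for an absolute constant $L_0\ge4$.

If $x_N<1$, let $i$ be the first index with $x_i<1$. Then

$$\partial_{x_i}H\le-\frac1{1+x_i^2}-2(-1-x_i)_+\le-\frac15 .$$

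Take $L=L_0$, $\epsilon=1/6$ and $N=\lfloor A/(144L_0)\rfloor$. The refresh radius is below $1/4$. Use (5) with all $v_i$ equal, so that $f\in\mathcal F_1$, and apply Lemma 4. ∎

### A.2 Convergence Analysis

Throughout, $L=\epsilon=1$ and $f\in\mathcal F_r$. For $i\le2r+1$, the anchor terms in $\Phi_i$ are together $\lambda/2$-Lipschitz. Adding a matrix $Y$ to the argument therefore changes the penalty $\Phi_i-f$ by at most

$$\lambda\big(\sqrt{\operatorname{rank}Y}+\tfrac12\big)\|Y\|. \tag{7}$$

Each $\Phi_i$ is coercive, so the minimizers in Algorithm 1 exist.

#### A.2.1 Low-rank steps and iterates

**Lemma 5.** If $W$ is not a $1$-local minimizer, the refresh determines a step $Z$ as required in line 1 of Algorithm 1.

*Proof.* Minimize $f(W+Z)+\|Z\|^2/100$ over $\|Z\|\le5$. The minimum is less than $f(W)-1/2+1/4$. Optimality gives $\nabla f(W+Z)=-\nu Z$ for some $\nu\ge1/50$. Hence $\operatorname{rank}Z\le r$. ∎

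**Lemma 6.** If $i\le2r+1$ and $W$ minimizes $\Phi_i$ over $\operatorname{cross}(U,V)$, then $\operatorname{rank}W\le2r$.

*Proof.* Put $G=\nabla f(W)$. By optimality, $G+\lambda Q+E$ is orthogonal to the cross for some $Q\in\partial\|W\|_*$ and some $E$ with $\|E\|\le\lambda/2$. In particular, $u^\top(G+\lambda Q+E)=0$ for every $u\in U$.

If $W=U_W\Sigma V_W^\top$ is a compact SVD, then $Q^\top U_W=V_W$ and $QV_W=U_W$ (Watson, 1992). So every unit vector $u\in U\cap\operatorname{col}W$ has $\|Q^\top u\|=1$, and hence $\|G^\top u\|\ge\lambda/2$. It follows that $\dim(U\cap\operatorname{col}W)\le r$. Symmetrically, $\dim(V\cap\operatorname{row}W)\le r$.

Since $W$ lies in the cross, it maps $V^\perp$ into $U\cap\operatorname{col}W$. Therefore

$$r\ge\operatorname{rank}(WP_V^\perp)=\operatorname{rank}W-\dim(V\cap\operatorname{row}W)\ge\operatorname{rank}W-r.\qquad∎$$

#### A.2.2 Stack invariants

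**Lemma 7.** Suppose the depth has not yet exceeded $2r+1$. After line 4 of any round,

$$e_i(W)\ge d_i(W)+\mu\|W-X_i\|\qquad(i\le\ell), \tag{8}$$

$$d_i(W)=d_i(X_{i+1})+e_{i+1}(W)\qquad(i<\ell). \tag{9}$$

A record pushed in this round has gain $0$, and every other record has gain at least $1/8$. Moreover, $d_1(W)\le A$ and $\|W\|\le A/\lambda$.

*Proof.* The cross used when record $i$ was pushed contains $X_i$. Thus $\phi_i\le\Phi_i(X_i)=\Phi_{i-1}(X_i)$, which gives (8). Identity (9) follows from the definitions.

For the gains, use induction on rounds. If the top record was not just pushed, it began the round with gain $0$. The cross contains the old iterate plus $Z$. By (7), this step raises the penalty by at most $1/8$, and it lowers $f$ by at least $1/4$. So the new gain is at least $1/8$.

For a lower record, $d_i(X_{i+1})$ was positive when record $i+1$ was pushed, and hence at least $1/8$. Applying (8) and (9) from the top down gives $d_i(W)\ge d_i(X_{i+1})\ge1/8$.

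Finally, $X_1=0$, so $0\le d_1(W)\le e_1(W)\le A-\lambda\|W\|_*$. ∎

#### A.2.3 One singular value per record

**Lemma 8.** The depth never exceeds $2r+1$. A record at depth $2r+1$ lasts at most two rounds.

*Proof.* Suppose the depth has not yet exceeded $2r+1$, and a round ends with $2r+1$ records, the top one having positive gain. It suffices to rule this out, since a further push requires a positive gain and a record has positive gain after its second round.

Write $d_i=d_i(W)$. No record was removed in this round, so Lemma 7 gives

$$d_i\ge\tfrac18,\qquad \|W-X_i\|<\tau_i/\mu,\qquad \tau_{i+1}\le\kappa d_i^{1/4}, \tag{10}$$

where the last inequality is for $i\le2r$. By Lemma 6, $\operatorname{rank}W\le2r$.

**Step 1 (Distance from each old cross).** Let $U^{i},V^{i}$ be the frames used when record $i$ was pushed, and put

$$Y=P_{U^{i}}^\perp WP_{V^{i}}^\perp.$$

Then $W-Y\in\operatorname{cross}(U^{i},V^{i})$. This cross is contained in the current one, so $Y$ lies in the current cross too.

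Since $\operatorname{rank}Y\le2r$, (7) shows that all the penalties have slope at most $1/30$ along $Y$. Optimality of $W$ then gives $|\langle\nabla f(W),Y\rangle|\le\|Y\|/30$. By the definition of $\phi_i$ and smoothness,

$$d_i\le\Phi_i(W-Y)-\Phi_i(W)\le\|Y\|/15+\|Y\|^2/2 .$$

As $d_i\ge1/8$, this forces $\|Y\|\ge2/15$. The right side is then at most $\|Y\|^2$, so $\|Y\|\ge\sqrt{d_i}$.

**Step 2 (Locating a singular value).** Let $(s,u,v)$ be a singular triple of $W$ with $s>0$. The columns of $X_i$ lie in $U^{i}$, so

$$s\|P_{U^{i}}^\perp u\|=\|P_{U^{i}}^\perp(W-X_i)v\|\le\|W-X_i\|.$$

The same bound holds for $s\|P_{V^{i}}^\perp v\|$. The contribution of this triple to $Y$ thus has norm at most $\min\{s,\|W-X_i\|^2/s\}$.

One of the at most $2r$ contributions has norm at least $\sqrt{d_i}/(2r)$. Its singular value $s_i$ satisfies

$$\frac{\sqrt{d_i}}{2r}\le s_i\le\frac{2r\|W-X_i\|^2}{\sqrt{d_i}} .$$

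**Step 3 (The values are distinct).** By (10) and $\kappa/\mu=1/(4r)$,

$$s_{i+1}\le2\sqrt8\,r\Big(\frac{\kappa}{\mu}\Big)^2\sqrt{d_i}=\frac{\sqrt{d_i}}{\sqrt8\,r}<s_i .$$

So $W$ has $2r+1$ distinct positive singular values, a contradiction. ∎

#### A.2.4 Proof of Theorem 3

**Step 1 (The algorithm fits the model).** The frames come from at most $2r+2$ pairs of matrices, each pair of total rank at most $3r$. Thus $R=6r(r+1)$ suffices. By Lemma 7, every minimizer in line 4 has norm at most $60\sqrt rA$, so it can be found inside the window.

**Step 2 (Lifetimes).** Put $\theta=\kappa^{4/3}<1/8$. The *children* of a record are the records pushed directly above it. After a record's first two rounds, each round of its life belongs to the life of one of its children.

We claim the following for $0\le i\le2r$ and $x\ge1$. If a record at depth $2r+1-i$ has gain at most $\theta x$ whenever a child is pushed, then it lasts at most

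$$2\cdot7^i\,x^{1-4^{-i}} \tag{11}$$

rounds. By (8) and line 5, a record with target $\theta x$ satisfies this hypothesis.

The case $i=0$ is Lemma 8. Assume (11) for $i$, and consider a record at depth $2r-i$. A child pushed at gain $\theta s$ has $s\ge1$ and target

$$\kappa(\theta s)^{1/4}=\theta s^{1/4}.$$

By (9), the next child, if there is one, is pushed at gain at least $\theta(s+s^{1/4})$. So at most $2\cdot2^{3j/4}$ children have $s\in[2^j,2^{j+1})$. Each of them lasts at most $2\cdot7^i\,2^{(j+1)(1-4^{-i})/4}$ rounds.

With $\xi=1-4^{-i-1}\ge3/4$, the lifetime is therefore at most

$$2+2\cdot7^i\cdot2^{5/4}\sum_{j\ge0:\,2^j\le x}2^{j\xi}\ \le\ 2+12\cdot7^ix^\xi\ \le\ 2\cdot7^{i+1}x^\xi .$$

Here we used $2^{5/4}/(1-2^{-3/4})<6$. This proves (11).

**Step 3 (Total count).** Record $1$ is never removed, and its gain is at most $A$. Taking $i=2r$ and $x=A/\theta$ shows that the algorithm stops after at most

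$$2\cdot49^r(A/\theta)^{1-16^{-r}}$$

completed rounds. Since $1/\theta=O(r^{10/3})$, this is at most $C^rA^{1-16^{-r}}$.

**Step 4 (The core method).** Repeatedly move from $W$ to $W+Z$, with $Z$ from Lemma 5 and its column and row spaces as frames. Each round lowers $f$ by at least $1/4$. There are at most $4A$ rounds, and all iterates have norm at most $20A$. ∎

*Remark (Small spectral tails).* Lemma 6 needs only that the $(r+1)$-st singular value of the gradient is below $\lambda/2$, which is $\epsilon/(120\sqrt r)$ in the original units. Assume this weaker condition at every point. Change line 1 so that it stops when $\|\nabla f(W)\|_{\rm op}\le\epsilon$ and otherwise takes $Z=-(\epsilon/L)uv^\top$ for a top singular pair $(u,v)$ of the gradient. This step meets the requirements of line 1. The same proof then gives $\|\nabla f(W)\|_{\rm op}\le\epsilon$ within $C^rA^{1-16^{-r}}$ rounds, with each refresh supplying only one singular triple.
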